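# Mutation-Induced Oscillations in Stable Rock-Paper-Scissors Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the bifurcation diagram of the rock-paper-scissors game with mutations (Mobilia 2010) extends to unequal payoffs and mutation rates. We use the mean-field equations with additive mutations, and call a game stable if, without mutations, its coexistence state attracts all interior trajectories. We obtain three results. (a) If no mutation rate exceeds its reverse by more than a factor 8, no stable game has sustained oscillations, whereas every larger factor allows a stable limit cycle in some stable game. We also find the exact critical factor for given loss-to-gain ratios, and an exact criterion for given mutation rates. (b) For given mutation rates, we find the largest excess of losses over gains at which oscillations are excluded in every game. For a uniform rate $\mu$ it is $18\mu$, so the symmetric game is a worst case. (c) There are stable games in which mutations create at least three nested limit cycles, two of them stable.

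## 1 Introduction

Cyclic dominance is one of the simplest ways for competing species to coexist. It has been documented in lizards and in bacteria (Sinervo and Lively 1996; Kerr et al. 2002), and its standard model is the rock-paper-scissors (RPS) game. The replicator equations of this game are completely understood. Depending on the payoffs, the trajectories approach a coexistence state, form closed orbits, or approach a heteroclinic cycle, and limit cycles never occur (Zeeman 1980; Hofbauer and Sigmund 1998).

Mutations change this picture. Mobilia (2010) studied the game in which every winner gains $1$, every loser pays $\epsilon$, and all mutations have rate $\mu$. His bifurcation diagram has three features:

- (a) A game that is stable or neutral without mutations ($\epsilon\le1$) has no sustained oscillations for any $\mu>0$.
- (b) For $\epsilon>1$, oscillations stop at $\mu_c=(\epsilon-1)/18$.
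- (c) Below $\mu_c$ one finds a single limit cycle, born in a supercritical Hopf bifurcation.

Toupo and Strogatz (2015) found the same kind of Hopf bifurcation for many other patterns of mutation. Later work has treated demographic noise (Yang et al. 2017) and multiplicative mutations (Chakraborty et al. 2023). These studies keep the payoffs cyclically symmetric. With such payoffs, additive mutations only damp the oscillations of a game that is already unstable.

The damping comes from a negative contribution to the divergence of the flow (see Bauer et al. 2019). Yet mutations are known to create cycles in other models, including selection at one locus (Hofbauer 1985), networked games (Pais et al. 2012) and the repeated prisoner's dilemma (Toupo et al. 2014). To our knowledge, it has not been determined when they can do so in a stable RPS game, and no RPS game with additive mutations has been shown to have several limit cycles.

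Here we allow arbitrary RPS payoffs and arbitrary additive mutation rates, in the mean-field limit. Feature (a) survives exactly up to a critical ratio between opposite mutation rates. This ratio is an explicit function of the loss-to-gain ratios, and its infimum over stable games is 8. Feature (b) extends to all games, with a sharp constant for each set of mutation rates. Feature (c) fails: a stable game can have three limit cycles.

Section 2 defines the model. In Section 3 we derive criteria for the absence (Sec. 3.1) and the presence (Sec. 3.2) of oscillations. In Section 4 we show that the two criteria meet, first for a given mutation bias (Sec. 4.1) and then for given mutation rates (Sec. 4.2). Section 5 constructs the three limit cycles, and Section 6 concludes.

## 2 Rock-Paper-Scissors with Unequal Payoffs and Mutation Rates

We label the species by $i=1,2,3$, modulo 3. When species $i+1$ meets species $i$, the former gains $b_i>0$ and the latter loses $a_i=\epsilon_ib_i>0$:

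| vs | Rock (1) | Paper (2) | Scissors (3) |
|---|---|---|---|
| Rock (1) | $0$ | $-a_1$ | $b_3$ |
| Paper (2) | $b_1$ | $0$ | $-a_2$ |
| Scissors (3) | $-a_3$ | $b_2$ | $0$ |

The densities $x=(x_1,x_2,x_3)$ lie in the simplex $\Delta$. The average payoffs are $\pi_i=b_{i-1}x_{i-1}-a_ix_{i+1}$, and $\bar\pi=\sum_ix_i\pi_i$. Species $i$ mutates into $j\ne i$ at rate $\mu_{ij}\ge0$, so the rate equations are

$$\dot x_i=X_i(x)=x_i(\pi_i-\bar\pi)+J_i(x),\qquad J_i=\sum_{j\ne i}(\mu_{ji}x_j-\mu_{ij}x_i).\tag{1}$$

Mobilia's model has $b_i=1$, $\epsilon_i=\epsilon$ and $\mu_{ij}=\mu$. Since $\dot x_i\ge-Cx_i$ for a constant $C$, a species that is present stays present.

Without mutations there is one interior fixed point. It attracts the whole interior of $\Delta$ if $\epsilon_1\epsilon_2\epsilon_3<1$, is a center if the product equals 1, and is unstable otherwise (Zeeman 1980; Hofbauer and Sigmund 1998, Sec. 7.7). We call the game *stable* in the first case and *neutral* in the second.

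From now on, at least one $\mu_{ij}$ is positive unless we say otherwise. The *mutation bias* $\beta$ is the least number such that $\mu_{ij}\le\beta\mu_{ji}$ for all $i\ne j$, with $\beta=\infty$ if some mutation is one-way. We call the system (1):

- *non-oscillatory* if every trajectory approaches the set of fixed points;
- *globally oscillatory* if it has exactly one interior fixed point, every other interior trajectory tends to an interior periodic orbit, and at least one of these orbits is a stable limit cycle.

It is often convenient to use $u=x_2/x_1$, $w=x_3/x_1$ and the time $d\tau=x_1\,dt$. With the $J_i$ evaluated at $(1,u,w)$, Eqs. (1) become

$$\begin{aligned}u'&=u\,[b_1+a_1u-(a_2+b_3)w]+(1+u+w)(J_2-uJ_1),\\ w'&=w\,[-a_3+(a_1+b_2)u-b_3w]+(1+u+w)(J_3-wJ_1).\end{aligned}\tag{2}$$

## 3 The Rate Equations

### 3.1 Area contraction and absence of oscillations

Choose weights $\ell_1,\ell_2,\ell_3>0$ and write $\ell(x)=\sum_i\ell_ix_i$. The weights play the role of Zeeman's projective change of coordinates. Define

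$$S=\sum_{i\ne j}\mu_{ij}\frac{x_i}{x_j},\qquad H_\ell=S\,\ell(x)+\sum_i\ell_iJ_i,\qquad Q_\ell=H_\ell+\sum_i\sigma_ix_ix_{i+1},\tag{3}$$

where $\sigma_i=\ell_{i+1}b_i-\ell_ia_i$. Taking the divergence in the coordinates $(x_1,x_2)$, we have

$$\operatorname{div}\frac{X}{x_1x_2x_3\,\ell(x)}=-\frac{Q_\ell(x)}{x_1x_2x_3\,\ell(x)^2}.\tag{4}$$

To see this, use the coordinates $\xi_i=\ln(x_i/x_3)$, $i=1,2$, whose area element is $dx_1dx_2/(x_1x_2x_3)$. Then $\dot\xi_i=f_i-f_3$, where $f_i=\pi_i/(x_1+x_2+x_3)+J_i/x_i$ is homogeneous of degree zero. By Euler's relation, the divergence in these coordinates is $\sum_{i=1}^3x_i\partial_if_i=-\bar\pi-S$. Moreover,

$$\frac{d}{dt}\ell(x)=\sum_i\sigma_ix_ix_{i+1}-\bar\pi\,\ell(x)+\sum_i\ell_iJ_i ,$$

and (4) follows. In particular, at an interior fixed point and for any weights,

$$\operatorname{tr}DX=-Q_\ell(x)/\ell(x).\tag{5}$$

For equal weights, $H_\ell$ is a positive multiple of $S$, and mutations contract area. For unequal weights, which asymmetric games require, $H_\ell$ can be negative.

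**Lemma 1.** *If $Q_\ell\ge0$ in the interior of $\Delta$ for some positive weights, then (1) is non-oscillatory.*

*Proof.* The function $Q_\ell$ is analytic, and it is unbounded because $S$ is. Hence it is positive almost everywhere. A trajectory that never enters the interior ends up in one edge, where it converges.

Suppose that an interior trajectory has a limit point $q$ that is not fixed. It then crosses a short transversal through $q$ at successive points $q_k$, which tend monotonically to $q$. Let $D_k$ be the region enclosed by the trajectory from $q_k$ to $q_{k+1}$ and the chord $[q_k,q_{k+1}]$. Its closure lies in the interior of $\Delta$. By (4) and Green's theorem, the flux of $X/(x_1x_2x_3\ell)$ into $D_k$ through the chord is

$$\iint_{D_k}\frac{Q_\ell\,dx_1dx_2}{x_1x_2x_3\,\ell^2}>0 .$$

So the trajectory is not periodic, and it is trapped in the closure of $D_k$. Therefore $q\in D_k$, and $q$ is interior.

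The orbit of $q$ cuts a small flow box around $q$ into two halves. The half opposite the points $q_k$ does not meet $\partial D_k$, so it lies in every $D_k$. The fluxes are thus bounded away from zero. This is impossible, because the chords shrink to the interior point $q$. ∎

### 3.2 Existence of a stable limit cycle

Call a boundary fixed point $q$ *invadable* if some species $j$ has $q_j=0$ and $\pi_j(q)-\bar\pi(q)>\sum_{k\ne j}\mu_{jk}$.

**Lemma 2.** *Suppose that (1) has exactly one interior fixed point $x^*$, and that the Jacobian there has positive trace and determinant. Suppose also that the boundary fixed points are finite in number and all invadable. Then (1) is globally oscillatory.*

*Proof.* Near an invadable point we have $\dot x_j\ge cx_j$ with $c>0$. A trajectory in $\Delta$ can therefore converge to it only if $x_j\equiv0$.

Let $\Omega$ be the limit set of an interior trajectory other than $x^*$. It does not contain the source $x^*$, and it is not a single point. By the Poincaré–Bendixson theorem (Perko 2001), $\Omega$ is a periodic orbit or consists of fixed points and trajectories joining them.

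In the second case, all these trajectories lie in the boundary. They cannot fill it, because the flow enters $\Delta$ across the edge $x_j=0$ whenever some $\mu_{ij}>0$. Thus $\Omega$ is an arc on which the flow is not stationary. This is impossible, since the flow on a compact limit set is chain recurrent (Conley 1978). Hence $\Omega$ is a periodic orbit. It is interior, because a density that vanished at one of its points would vanish along all of it.

All periodic orbits surround $x^*$. A trajectory leaving $x^*$ approaches the innermost one from inside. A trajectory entering through an edge approaches the outermost one from outside.

There are only finitely many periodic orbits in the closed annulus between these two. Otherwise they would accumulate on an orbit whose return map, being analytic, is the identity. The union of such orbits is open and closed in the annulus, so it would include the innermost orbit, which is false. Going outwards, the first periodic orbit that attracts from outside also attracts from inside. ∎

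**An example.** Take $b=(10,18,11)$ and $a=(1,18,77)$. This game is stable, since $\epsilon_1\epsilon_2\epsilon_3=0.7$. With the single mutation $\mu_{12}=2$, Eqs. (2) read

$$u'=u(10+u-29w)+2(1+u)(1+u+w),\qquad w'=w(21u-9w-75).$$

At an interior fixed point, $w=(7u-25)/3$ and $(u-4)(180u-11)=0$. Only $(u,w)=(4,1)$ is admissible, and the Jacobian there has trace $2$ and determinant $2127$. The boundary fixed points are pure Paper and pure Scissors, and both are invadable. By Lemma 2, this one mutation makes the stable game globally oscillatory.

## 4 The Onset of Oscillations

### 4.1 The critical mutation bias

For a stable or neutral game, set

$$\kappa=\max\{1,\ \epsilon_1,\ \epsilon_2,\ \epsilon_3,\ \epsilon_1\epsilon_2,\ \epsilon_2\epsilon_3,\ \epsilon_3\epsilon_1\}.$$

Define $\beta_c(\kappa)=\infty$ for $\kappa\le2$, and

$$\beta_c(\kappa)=\min_{0<u<1-2/\kappa}\ \frac{1+(2\kappa-1)u}{u^2(\kappa-2-\kappa u)}\qquad\text{for }\kappa>2.\tag{6}$$

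For instance, $\beta_c(5)=27$. At fixed $u$, the fraction decreases with $\kappa$ towards $2/[u(1-u)]$. Hence $\beta_c$ decreases to $8$ as $\kappa\to\infty$.

**Theorem 1.** *Fix $\epsilon_1,\epsilon_2,\epsilon_3>0$ with $\epsilon_1\epsilon_2\epsilon_3\le1$.*

*(i) If the mutation bias is at most $\beta_c(\kappa)$, then (1) is non-oscillatory for all gains $b_i$.*

*(ii) For every finite $\beta>\beta_c(\kappa)$, there are gains $b_i$ and mutation rates of bias $\beta$ for which (1) is globally oscillatory.*

*In particular, a bias of at most 8 makes no stable game oscillate, and 8 cannot be replaced by a larger number.*

The product $\epsilon_1\epsilon_2\epsilon_3$ in (ii) may be arbitrarily small. A symmetric game with $\epsilon\le1$ has $\kappa=1$, which explains why the effect is absent from the symmetric models.

*Proof of (i).* Choose

$$\ell_i=\max\{1,\ \epsilon_{i-1},\ \epsilon_{i-1}\epsilon_{i-2}\}.\tag{7}$$

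Then $1\le\ell_i\le\kappa$. Since $\epsilon_1\epsilon_2\epsilon_3\le1$, we also have $\ell_{i+1}\ge\epsilon_i\ell_i$, so every $\sigma_i\ge0$. By Lemma 1 it suffices to show that $H_\ell\ge0$.

The function $H_\ell$ is a sum of contributions from the three pairs of species. Label a pair $\{i,j\}$ so that $r=\ell_j/\ell_i\in[1,\kappa]$, and put $t=x_j/x_i$, $m=\mu_{ij}$ and $n=\mu_{ji}$. Since $\ell(x)\ge\ell_ix_i(1+rt)$, the pair contributes at least

$$\ell_ix_i\Big[(1+rt)\Big(nt+\frac mt\Big)+(1-r)(nt-m)\Big]=\frac{\ell_ix_i}{t}\Big[m\big(1+(2r-1)t\big)-nt^2(r-2-rt)\Big].$$

This is nonnegative if $r-2-rt\le0$. Otherwise $r>2$ and $n\le\beta_c(\kappa)m\le\beta_c(r)m$, so it is nonnegative by (6). ∎

*Proof of (ii).* Put $\rho=\epsilon_2\epsilon_3$. After a cyclic relabeling, $\kappa=\rho$ or $\kappa=\epsilon_1$. Since $\beta>\beta_c(\kappa)$, the cubic

$$P(u)=1+(2\kappa-1)u-\beta u^2(\kappa-2-\kappa u)$$

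is negative at some $u>0$. It therefore has two simple positive roots. Both exceed $1/\beta$, because the subtracted term is at most $\kappa u$ when $0<\beta u\le1$.

We let only $m=\mu_{12}$ and $n=\mu_{21}$ be nonzero. On the invariant edge $x_3=0$, Eqs. (2) give $u'=uF(u)$, where

$$F(u)=b_1(1+\epsilon_1u)-\frac{(1+u)^2(nu-m)}{u}.$$

Take $\ell=(\rho,1,\epsilon_2)$. Then $\sigma_2=\sigma_3=0$, so $Q_\ell$ does not depend on $b_2$ or $b_3$. It extends continuously to the open edge $x_3=0$, where it equals $\varphi(u)/(1+u)$ with

$$\varphi(u)=\frac{b_1(1-\epsilon_1\rho)u}{1+u}+(\rho+u)\Big(nu+\frac mu\Big)+(\rho-1)(nu-m).$$

*Step 1: choice of a point on the edge.* We find $b_1,u^*>0$ and $\{m,n\}=\{1,\beta\}$ such that

$$F>0\ \text{ on }(0,u^*],\qquad\varphi(u^*)<0.\tag{8}$$

If $\kappa=\rho$, take $m=\beta$ and $n=1$. Then $\varphi(u)=u^2P(1/u)+O(b_1)$. Choose $u^*$ with $P(1/u^*)<0$, and then take $b_1$ small. Since $u^*<\beta$, we have $nu-m<0$ on $(0,u^*]$, and (8) holds.

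If $\kappa=\epsilon_1$, take $m=1$ and $n=\beta$. Then $F=(1+\kappa u)(b_1-B)$, where

$$B(u)=\frac{(1+u)^2(\beta u-1)}{u(1+\kappa u)}.$$

Direct expansion gives

$$\frac{dB}{du}=\frac{(1+u)P(u)}{u^2(1+\kappa u)^2},\qquad \varphi(u)=\frac{(1-\kappa\rho)u}{1+u}\,\big(b_1-B(u)\big)+\frac{(\rho+u)P(u)}{u(1+\kappa u)}.$$

Let $u_0$ be the smaller positive root of $P$, so that $B(u_0)>0$. For small $d>0$, set $u^*=u_0+d$ and $b_1=B(u_0)+d^2$. The maximum of $B$ on $(0,u^*]$ is attained at $u_0$, so $F>0$ on this interval. Also $b_1-B(u^*)=O(d^2)$, whereas $P(u^*)\le-cd$ for some $c>0$. Hence (8) holds.

*Step 2: the interior fixed point.* Set $b_2=K$ and $b_3=K\theta$, where $\theta=u^*/\epsilon_3$, and let $K\to\infty$. Then $X/K$ converges uniformly to the mutation-free field with payoffs

$$\pi_1=\theta x_3,\qquad\pi_2=-\epsilon_2x_3,\qquad\pi_3=x_2-u^*x_1.$$

The zeros of this field are the edge $x_3=0$ and the vertex $x_3=1$. In a fixed neighborhood of that vertex, $\pi_1-\bar\pi>m$ for large $K$. So the vertex is invadable, and no interior fixed point lies near it.

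Interior fixed points must therefore approach the edge. They satisfy $\pi_3=\bar\pi$, which forces $u\to u^*$. With $W=Kw$, Eqs. (2) become

$$\begin{aligned}\frac{u'}u&=F(u)-\Big[\epsilon_2+\theta+\frac{(1+u)(nu-m)}{Ku}\Big]W,\\ \frac{W'}{KW}&=u-u^*+\frac1K\Big[a_1u-\theta W-\Big(1+u+\frac WK\Big)(nu-m)\Big].\end{aligned}$$

By the first line, $W\to W^*=F(u^*)/(\epsilon_2+\theta)>0$ at any interior fixed point. At $1/K=0$, the right-hand sides vanish at $(u^*,W^*)$, with Jacobian determinant $\epsilon_2+\theta>0$. The implicit function theorem now gives exactly one interior fixed point for large $K$, with positive determinant. Its trace is positive by (5) and (8).

*Step 3: the boundary.* Since $m,n>0$, the boundary fixed points are the vertex $x_3=1$ and the zeros of $F$ on the edge $x_3=0$. There are at most three such zeros. They do not depend on $K$, and they satisfy $u>u^*$ by (8). At each of them,

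$$\pi_3-\bar\pi=K(x_2-u^*x_1)+O(1)>0$$

for large $K$, so they are invadable. Lemma 2 applies. ∎

In the case $\kappa=\epsilon_1$, the threshold is the one at which $B$ ceases to be monotone. Beyond it, two species alone can have several fixed points, a phenomenon familiar from two-allele mutation-selection models (Bürger 2000).

Part (i) cannot be strengthened to global stability, even for uniform mutations. Take the stable game $b=(10,4,1239)$, $a=(296,4,21)$, with all rates equal to $\mu=9/5$. An interior point is fixed when $\pi_i+\mu/x_i$ does not depend on $i$. This holds both at $(0.8,0.15,0.05)$ and at $(0.5,0.4,0.1)$, with common values $19.8$ and $9.1$.

### 4.2 Prescribed mutation rates

We now fix all six mutation rates and vary the game. The following construction places the fixed point near any chosen point of $\Delta$.

**Lemma 3.** *Let $p$ be an interior point, let $\ell$ be positive weights, and let $\delta\in\mathbb R$ satisfy $H_\ell(p)<\delta\sum_i\ell_ip_ip_{i+1}$. Then, for all large $K$, the system (1) is globally oscillatory for the game*

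$$b_i=\frac{K}{\ell_{i+1}p_ip_{i+1}},\qquad a_i=\frac{K}{\ell_ip_ip_{i+1}}+\delta.$$

*Proof.* The field $X/K$ converges in $C^1$ to the mutation-free field with $K=1$ and $\delta=0$, for which every $\pi_i(p)=0$. The boundary zeros of this field are the three vertices, which are hyperbolic saddles. The linear terms in the brackets of (2) have determinant $(a_2+b_3)(a_1+b_2)-a_1b_3>0$. So $p$ is its only interior zero, and the Jacobian determinant at $p$ is positive.

For large $K$, Eqs. (1) thus have one fixed point near $p$, at most one near each vertex, and no others. Near vertex $i$ we have $\pi_{i+1}-\bar\pi\ge cK$ with $c>0$. Any fixed point of $\Delta$ there has $x_{i+1}=0$ and is invadable.

Finally, $Q_\ell=H_\ell-\delta\sum_i\ell_ix_ix_{i+1}$ does not depend on $K$ and is negative near $p$. The trace is positive by (5), and Lemma 2 applies. ∎

This identifies all the mutation rates for which feature (a) holds in every game.

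**Theorem 2.** *Fix the mutation rates. If*

$$S(x)+\frac{J_k(x)}{x_k}\ge0\quad\text{for }k=1,2,3\text{ and all interior }x,\tag{9}$$

*then (1) is non-oscillatory for every stable or neutral game. Otherwise it is globally oscillatory for some stable game, whose gains and losses can all be taken arbitrarily large compared with the mutation rates.*

*Proof.* We have $H_\ell=\sum_k\ell_kx_k(S+J_k/x_k)$. If (9) holds, Lemma 1 applies with the weights (7).

If (9) fails for some $k$ at a point $p$, then $H_\ell(p)<0$ when $\ell_k$ is much larger than the other weights. Lemma 3 applies with a small $\delta<0$. The resulting games have $a_1a_2a_3<b_1b_2b_3$, so they are stable. ∎

Condition (9) is explicit in two common cases.

- For a one-way cycle of mutations with rates $\nu_1,\nu_2,\nu_3$, the inequality of arithmetic and geometric means turns (9) into $54\,\nu_1\nu_2\nu_3\ge\max_k\nu_k^3$.
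- For rates $\mu_{ij}=\nu_j$ that depend only on the target, the Cauchy–Schwarz inequality turns (9) into
$$\sqrt{2\nu_k}+\sqrt{\nu_{k+1}}+\sqrt{\nu_{k+2}}\ge\sqrt{2(\nu_1+\nu_2+\nu_3)}\qquad(k=1,2,3).$$
This holds for the proportions $26:1:1$ and fails for $27:1:1$. By contrast, such rates never create cycles when the payoff matrix equals its transpose (Hofbauer 1985).

We turn to feature (b), and no longer assume that the game is stable.

**Theorem 3.** *Fix the mutation rates, and let*

$$\delta_c=\inf_x\frac{S(x)}{x_1x_2+x_2x_3+x_3x_1},$$

*where $x$ ranges over the interior of $\Delta$. If $a_i-b_i\le\delta_c$ for all $i$, then (1) is non-oscillatory. For every $\delta>\delta_c$, it is globally oscillatory for some game with $a_i-b_i=\delta$ for all $i$.*

*Proof.* For $\ell=(1,1,1)$ we have $H_\ell=S$ and $Q_\ell=S-\sum_i(a_i-b_i)x_ix_{i+1}$. The two claims follow from Lemmas 1 and 3. ∎

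Suppose that the rates are balanced, meaning that $\sum_j\mu_{ij}=\sum_j\mu_{ji}$ for each $i$. The inequality $t\ge1+\ln t$ then gives $S\ge\sum_{i\ne j}\mu_{ij}$. Equality holds at the center of $\Delta$, where the denominator takes its maximum $1/3$. Hence $\delta_c=3\sum_{i\ne j}\mu_{ij}$.

In particular, a uniform rate

$$\mu\ge\tfrac1{18}\max_i(a_i-b_i)$$

excludes sustained oscillations in every RPS game. Mobilia's Hopf line, and those of Toupo and Strogatz (2015) for balanced patterns, are therefore the exact worst-case thresholds over all payoffs.

## 5 Coexisting Limit Cycles

**Theorem 4.** *There are stable games, with $\epsilon_1\epsilon_2\epsilon_3$ arbitrarily small, and mutation rates for which (1) has at least three nested limit cycles, two of them stable. Only the mutations $2\to1$, $3\to2$ and $1\to3$ are needed.*

We first use the mutations to place an integrable Lotka–Volterra system in a shifted quadrant, and then study the remaining small terms. Both ingredients have precedents: see Escher (1981) for kinetic systems with several cycles, and Żołądek (1994) for perturbations of Lotka–Volterra centers.

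### 5.1 Reduction to a nearly integrable system

Let only $n=\mu_{21}$, $\mu_{32}$ and $\mu_{13}$ be nonzero. Eqs. (2) take the form

$$u'=uL_2+\mu_{32}w(1+w)-nu^2(u+w),\qquad w'=wL_3+\mu_{13}(1+u)-nuw(u+w),\tag{10}$$

where

$$\begin{aligned}L_2&=b_1+a_1u-(a_2+b_3)w+\mu_{32}w-nu+(\mu_{13}-n)(1+u+w),\\ L_3&=-a_3+(a_1+b_2)u-b_3w+\mu_{13}-nu+(\mu_{13}-\mu_{32})(1+u+w).\end{aligned}$$

For given rates, the six coefficients of $L_2$ and $L_3$ can be prescribed freely, and they determine the six payoffs.

Fix $n>12$ and constants $c_0,c_1,c_2>0$, to be chosen in Sec. 5.2. For small $\eta>0$, write $u=\eta^2U$ and $w=\eta z$, and prescribe

$$\begin{aligned}\mu_{32}&=3\eta(1-3\eta)-nc_2\eta^4,&\qquad L_2&=-3+3U-(3+6\eta)z,\\ \mu_{13}&=nc_1\eta^4,& L_3&=-6+4U-(2+12\eta)z-nc_0\eta^3.\end{aligned}$$

As $\eta\to0$, the resulting payoffs satisfy

$$(a_1,a_2,a_3)\sim(3\eta^{-2},\ \eta^{-1},\ 6),\qquad(b_1,b_2,b_3)\sim(n-3,\ \eta^{-2},\ 2\eta^{-1}).$$

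For small $\eta$, all gains and losses and the three rates are thus positive. Moreover, $\epsilon_1\epsilon_2\epsilon_3\to9/(n-3)$, which is less than 1 and can be made arbitrarily small.

Now put $y=U-1-3\eta z$. The quadrant $y,z>0$ lies in the interior of $\Delta$. Substitution in (10) gives

$$\begin{pmatrix}y'\\z'\end{pmatrix}=\begin{pmatrix}3y(1+y-z)\\2z(2y-z-1)\end{pmatrix}+n\eta^3\big[Y+O(\eta)\big],\qquad Y=\begin{pmatrix}-c_2z-(1+y)^2z\\c_1-c_0z-(1+y)z^2\end{pmatrix}.\tag{11}$$

The terms of order $\eta$ and $\eta^2$ cancel exactly, and the remainder is a polynomial in $y$, $z$ and $\eta$.

### 5.2 The three cycles

The unperturbed field in (11) equals $(6/R)(-\partial_zE,\ \partial_yE)$, where

$$E=y^{-1/3}z^{-1/2}(1+y+z),\qquad R=y^{-4/3}z^{-3/2}.$$

As a function of $(\ln y,\ln z)$, $E$ is strictly convex and proper. Its level curves $E=h>\min E$ are therefore nested periodic orbits.

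Write $\langle f\rangle=\iint_{E\le h}fR\,dy\,dz$. Over one turn starting from the level $h$, the perturbed flow changes $E$ by

$$n\eta^3\oint\nabla E\cdot Y\,d\tau+o(\eta^3)=\frac{n\eta^3}{6}\,\mathcal M(h)+o(\eta^3),\qquad\mathcal M(h)=\Big\langle\frac{\operatorname{div}(RY)}{R}\Big\rangle,\tag{12}$$

uniformly on compact ranges of $h$. This is the usual first-order (Melnikov) formula (Perko 2001), combined with Green's theorem. Computing the divergence, we find

$$\mathcal M(h)=\frac{c_0}2\langle1\rangle-\frac{3c_1}2\Big\langle\frac1z\Big\rangle+\frac{4c_2}3\Big\langle\frac zy\Big\rangle-\Big\langle\frac{7yz}6-\frac z6-\frac{4z}{3y}\Big\rangle.\tag{13}$$

The four integrals grow at different rates. The sum $1+y+z$ lies between $\max(1,y,z)$ and three times this maximum. In the coordinates $(\ln y,\ln z)$, the region $E\le h$ thus lies between the dilates, by $\ln(h/3)$ and $\ln h$, of the triangle with vertices $(0,-2)$, $(-3,0)$ and $(6,6)$.

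In these coordinates the integrand of $\langle y^jz^k\rangle$ is $\exp[(j-\tfrac13)\ln y+(k-\tfrac12)\ln z]$, which is largest at a vertex. Hence, as $h\to\infty$,

$$\langle y^jz^k\rangle=h^{\max\{1-2k,\ 1-3j,\ 6j+6k-5\}+o(1)}.$$

The four brackets in (13) are therefore positive for large $h$, with growth exponents $1$, $3$, $4$ and $7$.

Take $c_0=T^{26}$, $c_1=T^{22}$ and $c_2=T^{18}$ with $T$ large. Up to $o(1)$, the four terms of (13) have the following exponents of $T$:

| $h$ | first ($+$) | second ($-$) | third ($+$) | fourth ($-$) |
|---|---|---|---|---|
| $T$ | **27** | 25 | 22 | 7 |
| $T^3$ | 29 | **31** | 30 | 21 |
| $T^5$ | 31 | 37 | **38** | 35 |
| $T^7$ | 33 | 43 | 46 | **49** |

Fix $T$ so large that $\mathcal M$ has the signs $+,-,+,-$ at these four levels, and then take $\eta$ small. By (12), the change of $E$ over one turn has the same signs.

The return map is defined and analytic for $T\le h\le T^7$, and it is not the identity, so its fixed points are isolated. There is thus a stable limit cycle between the levels $T$ and $T^3$, an unstable one between $T^3$ and $T^5$, and a stable one between $T^5$ and $T^7$. This proves Theorem 4. ∎

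## 6 Summary and Conclusion

We have asked which features of the symmetric RPS model with mutations persist for general payoffs and mutation rates. The critical rate $(\epsilon-1)/18$ persists as a sharp bound over all games, once $\epsilon-1$ is read as the largest excess of a loss over the corresponding gain.

The absence of oscillations in stable games persists for all gains exactly up to the bias $\beta_c(\kappa)$. No bias is harmful when $\kappa\le2$, and no stable game is affected when the bias is at most 8. Beyond the critical bias, mutations can be the cause of the oscillations, and suitable one-way mutations can sustain two different stable cycles in the same stable game.

All our results concern the mean-field limit. The constructions in Theorems 1(ii) and 4 use payoffs of very different sizes, and the three cycles lie close to the state of pure Rock.

We do not know whether more than three limit cycles can occur, or whether several can occur with uniform mutations. It would also be interesting to extend the escape-time analysis of Mobilia (2010) to the games of Theorem 4, where demographic noise should make a finite population switch between two oscillations of different amplitude.

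## References

Bauer, J., Broom, M., Alonso, E. (2019). The stabilisation of equilibria in evolutionary game dynamics through mutation: mutation limits in evolutionary games. arXiv:1905.07839.

Bürger, R. (2000). *The Mathematical Theory of Selection, Recombination, and Mutation*. Wiley.

Chakraborty, S., Agarwal, I., Chakraborty, S. (2023). Replicator-mutator dynamics of Rock-Paper-Scissors game: learning through mistakes. arXiv:2312.00791.

Conley, C. (1978). *Isolated Invariant Sets and the Morse Index*. American Mathematical Society.

Escher, C. (1981). Bifurcation and coexistence of several limit cycles in models of open two-variable quadratic mass-action systems. *Chem. Phys.* 63, 337.

Hofbauer, J. (1985). The selection mutation equation. *J. Math. Biol.* 23, 41.

Hofbauer, J., Sigmund, K. (1998). *Evolutionary Games and Population Dynamics*. Cambridge University Press.

Kerr, B., Riley, M. A., Feldman, M. W., Bohannan, B. J. M. (2002). Local dispersal promotes biodiversity in a real-life game of rock-paper-scissors. *Nature* 418, 171.

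Mobilia, M. (2010). Oscillatory dynamics in rock-paper-scissors games with mutations. *J. Theor. Biol.* 264, 1. arXiv:0912.5179.

Pais, D., Caicedo-Núñez, C. H., Leonard, N. E. (2012). Hopf bifurcations and limit cycles in evolutionary network dynamics. *SIAM J. Appl. Dyn. Syst.* 11, 1754.

Perko, L. (2001). *Differential Equations and Dynamical Systems*, 3rd ed. Springer.

Sinervo, B., Lively, C. M. (1996). The rock-paper-scissors game and the evolution of alternative male strategies. *Nature* 380, 240.

Toupo, D. F. P., Rand, D. G., Strogatz, S. H. (2014). Limit cycles sparked by mutation in the repeated prisoner's dilemma. *Int. J. Bifurcation Chaos* 24, 1430035.

Toupo, D. F. P., Strogatz, S. H. (2015). Nonlinear dynamics of the rock-paper-scissors game with mutations. *Phys. Rev. E* 91, 052907.

Yang, Q., Rogers, T., Dawes, J. H. P. (2017). Demographic noise slows down cycles of dominance. arXiv:1708.00632.

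Zeeman, E. C. (1980). Population dynamics from game theory. *Lecture Notes in Math.* 819, 471.

Żołądek, H. (1994). Quadratic systems with center and their perturbations. *J. Differential Equations* 109, 223.
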